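# A Short Proof of Oracle Recovery and Global Optimality for DC Programming with ℓ₀ Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Shen (2024) study an algorithm for ℓ₀-constrained regression with multi-site data, based on difference of convex (DC) programming and ℓ₀ projection. Their main theorem says that it finds the oracle estimator, and a global minimizer, in logarithmically many iterations. We derive convergence, correct termination and global optimality from one elementary lemma, proved by comparing two objective values and completing a square. The proof uses no subgradients, no union bound over candidate models and no degree-of-separation assumption. One tuning condition has to be corrected: a counterexample shows that the theorem as printed fails when the threshold equals the smallest signal. With this correction, we obtain every conclusion of the theorem, for every model it covers, with the same iteration bound.

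**Keywords:** Best subset selection, truncated Lasso, restricted eigenvalues, selection consistency.

## 1. Introduction

A regression pooled over several sites has a few shared effects of interest and many local nuisance effects. It is natural to leave the former unrestricted and to limit the number of nonzero coefficients among the latter. The resulting problem is nonconvex, so one needs to know that the computed estimator is the one to which the inference theory applies.

Zhang (2013) proves that repeatedly reweighting the Lasso recovers the true support in logarithmically many stages. Li et al. (2023) add an ℓ₀ projection and obtain a global solution of the constrained problem, and Wang et al. (2023) treat generalized linear models. Theorem 5.1 of Zhao and Shen (2024), the subject of this paper, allows unpenalized coordinates and an overestimated sparsity level.

The proof of that theorem consists of two separate arguments. The first analyzes the iterates through the subgradient conditions of each weighted Lasso. The second shows that the oracle estimator is globally optimal by importing Theorem 2 of Shen et al. (2013) and its proof. That result controls all competing models under a degree-of-separation assumption.

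We replace both arguments by one. A weighted Lasso solution, a point where the algorithm stops, and a sparse vector that fits as well as the oracle have a common property: each does at least as well as the oracle in some weighted Lasso objective. This property alone forces all but a few coordinates to be close to those of the oracle, and the theorem follows by counting.

Several ingredients are borrowed. Comparing iterates with the oracle estimator and counting misclassified coordinates goes back to Zhang (2013). Our good event and the factor-four recursion follow Zhao and Shen (2024), who build on Li et al. (2023). Deriving a cone condition from objective values is the standard Lasso argument (Bickel et al., 2009), and Zhang and Zhang (2012) relate local, global and oracle solutions for concave penalties in general. What we add is a counting lemma that needs no optimality conditions and can therefore be applied to the ℓ₀ problem itself.

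Sections 2 and 3 describe the model and the algorithm. Section 4 states the results, and Section 5 concludes. Appendix A contains the whole proof of the main theorem. Appendices B and C concern the original tuning conditions.

### 1.1 Our Contribution

1. We give a self-contained proof in which one deterministic lemma is applied three times. The only tail estimate is a union bound over at most $p$ Gaussian variables.

2. We remove the degree-of-separation assumption, together with the external theorem that required it.

3. We show that the printed range of the threshold is too large, so the theorem cannot be proved verbatim. Our correction restricts only the tuning and asks nothing more of the design, the signal or the noise.

All references to the statement and proof of Zhao and Shen concern their 2024 manuscript. We make no claim about the wording of its later revision.

## 2. Heterogeneous Linear Model

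Stacking the observations from all sites gives

$$Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

where $X\in\mathbb R^{n\times p}$ is fixed, $n\ge2$ and $\sigma>0$. The model may vary with $n$. The block structure of $X$ plays no role below.

For a set $B\subset[p]$, the hypotheses are $H_0:\beta_B=0$ and $H_1:\beta_B\ne0$. Write

$$S=\operatorname{supp}(\beta^0)\setminus B,\qquad \beta_{\min}=\min_{i\in S}|\beta^0_i|,\qquad L(\beta)=\tfrac12\|Y-X\beta\|_2^2 .$$

Let $A=S$ under $H_0$ and $A=S\cup B$ under $H_1$. The oracle estimator $\widehat\beta^{ol}$ minimizes $L$ over vectors supported in $A$.

## 3. Constrained Optimization Approach

For an integer $\kappa\geq1$, the problem for $H_1$ is

$$\min_\beta L(\beta)\quad\text{subject to}\quad|\operatorname{supp}(\beta)\setminus B|\le\kappa. \tag{1}$$

Our analysis of (1) allows any value of $\beta_B^0$. Under $H_0$, we have $\beta^0_B=0$, and the constraint $\beta_B=0$ is imposed in (1) and throughout the algorithm. This amounts to deleting the columns in $B$ and then taking $B=\emptyset$, so one description serves for both hypotheses.

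### 3.1 Algorithm

Given $\lambda,\tau>0$ and a set $U\subset[p]$ of unpenalized coordinates, define

$$Q_U(\beta)=\frac1nL(\beta)+\lambda\tau\|\beta_{U^c}\|_1 .$$

In this notation, Algorithm 3 of Zhao and Shen (2024) reads as follows.

**Algorithm 1** (DC programming with ℓ₀ projection)

1. Choose an initial vector $\widetilde\Gamma^{[0]}$ and set $t=0$.
2. Put $U_t=B\cup\{i:|\widetilde\Gamma^{[t]}_i|>\tau\}$, and let $\widetilde\Gamma^{[t+1]}$ be any minimizer of $Q_{U_t}$.
3. If $Q_{U_t}(\widetilde\Gamma^{[t]})\le Q_{U_t}(\widetilde\Gamma^{[t+1]})$, stop iterating. Otherwise increase $t$ by one and return to step 2.
4. Let $C$ index the $\kappa$ largest values of $|\widetilde\Gamma_i^{[t]}|$ with $i\notin B$, breaking ties arbitrarily. Output the least squares estimator $\widehat\Gamma$ supported in $B\cup C$.

In the analysis, step 2 defines $\widetilde\Gamma^{[t]}$ and $U_t$ for all $t\ge0$.

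## 4. Convergence and Consistency Results

### 4.1 Assumptions

Set

$$\kappa_{\max}=\max\Big\{\kappa,\ \big|\{i\notin B:|\widetilde\Gamma_i^{[0]}|\ge\tau\}\big|\Big\},\qquad T=\Big\lceil\frac{\log(2\kappa_{\max})}{\log4}\Big\rceil,\qquad \eta=2\sigma\sqrt{\frac{\log(np)}n}.$$

Zhao and Shen (2024) make the following four assumptions, with constants $c_1,c_2,c_3>0$.

**Assumption 1** (Restricted eigenvalues). If $|J\setminus B|\le2\kappa_{\max}$ and $\|\xi_{J^c}\|_1\le3\|\xi_J\|_1$, then $\|X\xi\|_2^2/n\ge c_1\|\xi\|_2^2$.

In particular, $X_J$ has full column rank for every such $J$.

**Assumption 2.** Let $P_A$ be the projection onto the column space of $X_A$. The diagonal entries of $X^T(I-P_A)X/n$ are at most $c_2^2$, and those of $n(X_A^TX_A)^{-1}$ are at most $c_3^2$.

**Assumption 3** (Nuisance signals). $\beta_{\min}\ge\frac{25}{3}c_3\eta$.

**Assumption 4** (Degree of separation). With $A^0=\operatorname{supp}(\beta^0)$, every $J\neq A^0$ with $|J|\le|A^0|$ satisfies $\inf_\gamma\|X\beta^0-X_{J\cup B}\gamma\|_2^2/n\ge18\eta^2|A^0\setminus J|$.

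Our theorem uses only the first two. The others are listed for comparison with the original statement.

### 4.2 Selection Consistency

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold, that $\kappa\ge|S|$, and that*

$$\frac{2c_2\eta}{\tau}\le\lambda\le\frac{c_1}3,\qquad \Big(1+\frac{3\lambda}{c_1}\Big)\tau+c_3\eta\le\beta_{\min}. \tag{2}$$

*Under either hypothesis, the following hold with probability at least $1-2/(pn^2)$, and hence almost surely for all large $n$.*

1. *(Convergence) For every $t\ge T$, we have $U_t=A$ and $\widetilde\Gamma^{[t+1]}=\widehat\beta^{ol}$. If the rule in step 3 is met at any $t$, then $U_t=A$ and $\widetilde\Gamma^{[t]}=\widehat\beta^{ol}$.*
2. *(Selection) Let step 4 be applied at termination or at any $t\ge T$. Then $\operatorname{supp}(\widehat\beta^{ol})\subset A\subset\operatorname{supp}(\widehat\Gamma)$. If $\kappa=|S|$, then $\widehat\Gamma=\widehat\beta^{ol}$.*
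3. *(Global optimality) If $\kappa=|S|$, then $\widehat\beta^{ol}$ is the unique global minimizer of (1).*

**Remark 1.** Iterations are counted as in the proof of Zhao and Shen (2024): after $T$ iterations the weights are final and the projection gives the asserted estimator. The unprojected iterate may need one more step. For example, if $\kappa_{\max}=1$ and $\widetilde\Gamma^{[0]}=0$, then $\widetilde\Gamma^{[T]}$ is just a Lasso estimate.

In place of (2), the original theorem has the conditions

$$\sqrt8\,c_3\eta\le\tau\le\beta_{\min},\qquad \frac{\sqrt8\,c_2\eta}{\tau}\le\lambda\le\frac{c_1}6 . \tag{3}$$

Theorem 4.1 covers every model admitted by that theorem.

**Corollary 4.2.** *Suppose that Assumptions 1–3 and (3) hold, and that $\kappa\geq|S|$.*

1. *If $\tau\le0.58\,\beta_{\min}$, all conclusions of Theorem 4.1 hold with the given tuning. If $\tau\le\beta_{\min}/2$, Assumption 3 can be dropped.*
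2. *For every $\tau$ allowed by (3), all conclusions hold, with the same $T$, when the algorithm is run with $(\frac25\tau,\,2\lambda,\,\frac25\widetilde\Gamma^{[0]})$ in place of $(\tau,\lambda,\widetilde\Gamma^{[0]})$.*

Global optimality of the oracle does not involve the algorithm, so it holds under (3) exactly as printed. For the assertions about the algorithm, some correction is unavoidable.

**Proposition 4.3.** *There is a sequence of models satisfying Assumptions 1–4 and (3), with $\kappa=|S|$, $\tau=\beta_{\min}$ and $\widetilde\Gamma^{[0]}=0$, for which*

$$\mathbb P\big(\operatorname{supp}(\widehat\beta^{ol})\subset\operatorname{supp}(\widehat\Gamma)\big)\to0,$$

*whatever positive number of iterations is performed.*

**Remark 2.** The gap in the original proof occurs just before its display (47). There, a true coordinate below the threshold is taken to be zero, although it is only known to be smaller than $\tau$ in absolute value. That display is valid when $\tau\le\beta_{\min}/2$, a range contained in Corollary 4.2. We do not claim that the constant $0.58$ is optimal.

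## 5. Summary

A vector that does as well as the oracle in $Q_U$ can be far from the oracle in at most a quarter as many coordinates as $U$ misclassifies. For the next DC iterate, this gives geometric convergence. For a stopping point or a rival solution of the ℓ₀ problem, at least half of the misclassified coordinates are far, so there can be none. The computational and global guarantees thus come from the same inequality.

## A. Proof of Theorem 4.1

Under $H_0$, delete the columns in $B$ and set $B=\emptyset$, keeping $\eta$ unchanged. This preserves Assumptions 1 and 2. We may therefore assume $A=S\cup B$. Write

$$b=\widehat\beta^{ol},\qquad g=X^T(Y-Xb)/n,\qquad r=\lambda\tau/c_1 .$$

**The good event.** We have $g=X^T(I-P_A)\varepsilon/n$ and $b_A-\beta^0_A=(X_A^TX_A)^{-1}X_A^T\varepsilon$. By Assumption 2, the variables $g_i/c_2$ for $i\notin A$ and $(b_i-\beta_i^0)/c_3$ for $i\in S$ are centered Gaussians with variance at most $\sigma^2/n$. There are at most $p$ of them. The event $E$ that all are less than $\eta$ in absolute value therefore satisfies

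$$\mathbb P(E^c)\le2p\exp\Big(-\frac{n\eta^2}{2\sigma^2}\Big)=\frac2{pn^2}.$$

By the Borel–Cantelli lemma, $E$ holds almost surely for all large $n$. We work on $E$ from now on. The normal equations and (2) give

$$g_A=0,\qquad\|g\|_\infty\le\lambda\tau/2,\qquad\tau\ge3r,\qquad|b_i|>\tau+3r\quad(i\in S). \tag{4}$$

Call coordinate $i$ of a vector $\beta$ *far* if $|\beta_i-b_i|>3r$.

**Lemma A.1.** *Suppose that $|U\setminus A|\le\kappa_{\max}$ and $Q_U(\beta)\le Q_U(b)$. Let $D=U\triangle A$ be the symmetric difference. If $D=\emptyset$, then $\beta=b$. Otherwise, $\beta$ has fewer than $|D|/4$ far coordinates.*

*Proof.* Put $h=\beta-b$. Expanding $Q_U(\beta)\le Q_U(b)$ gives

$$\frac{\|Xh\|_2^2}{2n}\le\sum_i\Big\{g_ih_i+\lambda\tau I(i\notin U)\big(|b_i|-|\beta_i|\big)\Big\}\le\lambda\tau\|h_D\|_1-\frac{\lambda\tau}2\|h_{(U\cup A)^c}\|_1 .$$

The second inequality holds term by term, by (4). On $U\cap A$ both parts of the summand vanish, on $D$ one of them vanishes, and outside $U\cup A$ we have $b_i=0$.

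Since the left side is nonnegative, $\|h_{(U\cup A)^c}\|_1\le2\|h_{U\cup A}\|_1$. Also $|(U\cup A)\setminus B|\le|S|+\kappa_{\max}\le2\kappa_{\max}$. Assumption 1 now turns the display into $\|h\|_2^2\le2r\|h_D\|_1$, which is the same as

$$\sum_i\big(|h_i|-r\,I(i\in D)\big)^2\le r^2|D| .$$

If $D=\emptyset$, this forces $h=0$. In general, each far coordinate contributes more than $4r^2$ to the sum. □

**Convergence.** Let $D_t=U_t\triangle A$. We first observe that

$$\text{every }i\in D_t\text{ is a far coordinate of }\widetilde\Gamma^{[t]}. \tag{5}$$

Indeed, if $i\in U_t\setminus A$, then $b_i=0$ and $|\widetilde\Gamma_i^{[t]}|>\tau\ge3r$. If $i\in A\setminus U_t$, then $i\in S$, so $|b_i|>\tau+3r$ while $|\widetilde\Gamma_i^{[t]}|\le\tau$.

Initially, $|U_0\setminus A|\le\kappa_{\max}$ and $|D_0|\le2\kappa_{\max}$. Whenever these two bounds hold at step $t$, the lemma applies to $U=U_t$ and $\beta=\widetilde\Gamma^{[t+1]}$. With (5), it gives:

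- if $D_t\neq\emptyset$, then $|D_{t+1}|<|D_t|/4$;
- if $D_t=\emptyset$, then $\widetilde\Gamma^{[t+1]}=b$ and $D_{t+1}=\emptyset$.

In both cases $|D_{t+1}|\le\kappa_{\max}$, so the two bounds persist. Since $|D_0|\le4^T$ and $T\ge1$, we get $|D_T|<1$. Hence $U_t=A$ and $\widetilde\Gamma^{[t+1]}=b$ for all $t\ge T$.

**Termination.** If the rule in step 3 is met at $t$, then

$$Q_{U_t}(\widetilde\Gamma^{[t]})\le Q_{U_t}(\widetilde\Gamma^{[t+1]})\le Q_{U_t}(b).$$

The lemma thus applies to $U=U_t$ and $\beta=\widetilde\Gamma^{[t]}$. By (5), all of $D_t$ is far, so $D_t=\emptyset$ and $\widetilde\Gamma^{[t]}=b$. This proves part 1.

**Selection.** When $U_t=A$, the entries of $\widetilde\Gamma^{[t]}$ outside $B$ that exceed $\tau$ in absolute value are exactly those in $S$. Thus $C\supset S$. If $\kappa=|S|$, then $C=S$ and $\widehat\Gamma=b$.

For each of the finitely many possible sets $C$, the matrix $X_{B\cup C}$ has full column rank. Its least squares coefficients are therefore nondegenerate Gaussians, and almost surely none is zero. Hence, outside a null set, $\operatorname{supp}(\widehat\Gamma)=B\cup C\supset A$. This proves part 2.

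**Global optimality.** Let $\kappa=|S|$, so that $b$ is feasible for (1). Suppose that $\beta$ is feasible and $L(\beta)\le L(b)$. Take $U=B\cup\operatorname{supp}(\beta)$. Then $|U\setminus A|\le\kappa$ and

$$Q_U(\beta)=L(\beta)/n\le L(b)/n\le Q_U(b),$$

so the lemma applies. Since $|U|\le|A|$, at least half of $D=U\triangle A$ lies in $A\setminus U\subset S$. These coordinates are far, because $\beta_i=0$ and $|b_i|>3r$ there. The lemma forces $D=\emptyset$ and $\beta=b$. This proves part 3. □

## B. Proof of Corollary 4.2

We verify (2). Assumption 3 says that $c_3\eta\le0.12\,\beta_{\min}$.

For part 1, the bounds on $\lambda$ follow from (3), which also gives $(1+3\lambda/c_1)\tau\le1.5\,\tau$. If $\tau\le0.58\,\beta_{\min}$, then $1.5\,\tau+c_3\eta\le0.99\,\beta_{\min}$. If $\tau\le\beta_{\min}/2$, then (3) alone gives $1.5\,\tau+c_3\eta\le2\tau\le\beta_{\min}$.

For part 2, let $\tau'=2\tau/5$ and $\lambda'=2\lambda$. Then $\lambda'\le c_1/3$ and $\lambda'\tau'\ge0.8\sqrt8\,c_2\eta\geq2c_2\eta$. Moreover,

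$$(1+3\lambda'/c_1)\tau'+c_3\eta\le0.8\,\tau+0.12\,\beta_{\min}\le\beta_{\min}.$$

Scaling the threshold and the initial vector together leaves $\kappa_{\max}$ and $T$ unchanged. □

## C. Proof of Proposition 4.3

We use a design of the familiar kind that violates the irrepresentable condition of Zhao and Yu (2006). Take $p=362$, $B=\emptyset$, $\sigma=1$ and $\beta^0=(\mathbf 1^T,0)^T$, where $\mathbf 1\in\mathbb R^{361}$ is the vector of ones. For $n\ge362$, choose $X$ with

$$\frac{X^TX}n=G=\begin{pmatrix}I_{361}&\mathbf 1/38\\ \mathbf 1^T/38&1\end{pmatrix}.$$

The eigenvalues of $G$ are $1/2$, $1$ and $3/2$. Assumptions 1 and 2 hold with $c_1=1/2$ and $c_2=c_3=1$. The infimum in Assumption 4 is at least $|A^0\setminus J|/2$. Set $\kappa=361$, $\tau=\beta_{\min}=1$ and $\lambda=1/12$. Since $\eta\to0$, Assumptions 3 and 4 and condition (3) hold for all large $n$.

Starting from zero, $\widetilde\Gamma^{[1]}$ minimizes

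$$\tfrac12\beta^TG\beta-z^T\beta+\tfrac1{12}\|\beta\|_1,\qquad z=X^TY/n .$$

By strong convexity, the minimizer is unique and continuous in $z$. Also $z\to G\beta^0$ in probability. At $z=G\beta^0$, the minimizer is $(x\mathbf 1^T,y)^T$ with $x=305/342$ and $y=17/18$, because these numbers are positive and satisfy the stationarity equations

$$(x-1)+\frac y{38}=-\frac1{12},\qquad\frac{361}{38}(x-1)+y=-\frac1{12}.$$

Note that $0<x<y<1$. With probability tending to one, all entries of $\widetilde\Gamma^{[1]}$ therefore lie in $(0,\tau)$, and the last entry is the largest. In that case $U_1=U_0=\emptyset$, so every later iterate equals $\widetilde\Gamma^{[1]}$. The projection keeps coordinate $362$ and discards a coordinate of $S$, whereas $\operatorname{supp}(\widehat\beta^{ol})=S$ almost surely.

For an example with $B\ne\emptyset$, append an orthogonal column of norm $\sqrt n$ with true coefficient zero, and let $B$ consist of its index. □
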